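\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\sinc}{\text{\rm sinc}}
\newcommand{\Exp}{\text{\rm Exp}}
\newcommand{\feq}{f_{\rm eq}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Universal Bandwidth Ratio for Global Hover Stability of Logarithmic Quadrotor Control under Thrust and Torque Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a memoryless quadrotor cascade that never differentiates its commanded force. It consists of a linear PD position loop, a clipped thrust, a logarithmic tilt error, and a rate loop with bounded torque. Suppose that the thrust axis is a principal axis, the rate loop is fast enough, and the idle thrust is small enough. We prove that hover, with heading left free, is globally asymptotically stable along Carath\'eodory solutions once the attitude gain exceeds an absolute constant times the position bandwidth. One constant serves every thrust-to-weight ratio above one and formations of any size. For an axisymmetric vehicle with scalar gains and a finite thrust-to-weight ratio of at least two, the condition is necessary up to the value of the constant. With no upper thrust limit, reference feedforward, and a large attitude gain, we also obtain exponential tracking from every initial state of smooth aggressive trajectories that stay away from free fall.
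\end{abstract}

\section{Introduction}

Most quadrotor controllers compute a desired force in a position loop and leave it to an attitude loop to point the rotors. They fall into three groups according to how they justify this split. The first group differentiates the desired force and feeds the result forward, so that the attitude error evolves on its own \cite{Lee2010,Insights}. The feedforward is singular where the desired force vanishes. This singularity is bypassed in \cite{Willebeek}, which obtains practical tracking when thrust has no upper limit.

The second group saturates the position feedback so strongly that the desired force always points upward, and adds a hybrid attitude controller \cite{Casau,Naldi,Martins}. These designs achieve robust global tracking. The recent design of \cite{Martins} respects both thrust and torque limits, using two filters to bound the derivatives of the desired force.

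The third group omits the feedforward and simply makes each loop several times faster than the one outside it. This is common practice in autopilots. It is usually supported by linearization or by singular perturbation arguments \cite{Bertrand}, which cover a restricted set of initial states.

Johnson and Beard \cite{Johnson} combined a linear position loop, a thrust equal to the norm of the desired force, and the logarithmic rotation error of \cite{Bullo}. They argued that the discontinuity of the logarithm gives global attitude convergence without hybrid logic. They did not analyze the coupled translational and rotational motion, the saturation of the motors, or the lag of the onboard rate loop.

There is reason to doubt that a fixed separation of time scales could work globally. A saturated PD loop dissipates energy at a bounded rate. The vehicle can also pass its target at any speed, and the desired force then reverses faster than any given attitude loop can follow.

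In this paper, we show that a fixed separation is nevertheless enough. Theorem~\ref{thm:lag} bounds the cost of the attitude lag for an arbitrary force command, including one that reverses or passes through zero. Theorem~\ref{thm:main} deduces global asymptotic stability of hover under thrust and torque limits when the attitude gain is at least an absolute constant times the position bandwidth. It assumes a principal thrust axis, a fast rate loop, and a small idle thrust. Theorem~\ref{thm:cone} shows that this scaling cannot be improved, and Theorem~\ref{thm:track} treats aggressive trajectories with the position loop of \cite{Johnson} and no upper thrust limit. To our knowledge, no earlier result proves global stability for a cascade of the third group with a linear position loop and clipped thrust. Unlike the hybrid designs, ours is not robust to adversarial measurement noise, and we do not regulate heading.

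\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_t$ for the norm of $L^2(0,t)$. The letter $C$ denotes a positive absolute constant that may change from line to line.

Let $\phi^\wedge x=\phi\times x$, $\Exp(\phi)=\exp(\phi^\wedge)$, and $\sinc(x)=\sin(x)/x$. The map $\Exp$ is locally invertible for $|\phi|<2\pi$. If $Q=\Exp(\phi)$ and $\dot Q=\Omega^\wedge Q$, then $\dot\phi=J_l^{-1}(\phi)\Omega$, where $J_l$ is the left Jacobian of SO(3) \cite[Lemma 1]{Johnson}. Its closed form gives
\begin{equation}
\phi^\top J_l^{-1}(\phi)=\phi^\top,\qquad \|J_l^{-1}(\phi)\|=\frac{1}{\sinc(|\phi|/2)}. \label{eq:jl}
\end{equation}

For unit vectors $b$ and $n$ at angle $\theta\in[0,\pi]$, the logarithms of the shortest rotations from $b$ to $n$ form the set
\[
\mathcal L(b,n)=\{r : r\perp b,\ |r|=\theta,\ \Exp(r)b=n\}.
\]
It is the single vector $(b\times n)/\sinc(\theta)$ if $\theta<\pi$, and a circle if $\theta=\pi$.

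\section{Quadrotor Dynamics}

We use the rigid-body model of \cite{Johnson} in a north-east-down frame,
\begin{equation}
\begin{aligned}
\dot p&=v, & \dot v&=ge_3-\tfrac{T}{m}Re_3,\\
\dot R&=R\omega^\wedge, & J\dot\omega&=-\omega\times J\omega+\tau .
\end{aligned}\label{eq:dyn}
\end{equation}
The throttles $\delta\in[0,1]^4$ produce $(T,\tau)=M\delta$ through an invertible mixing matrix $M$. We assume that $e_3$ is an eigenvector of $J$, and we set $\kappa=\|J\|\|J^{-1}\|$. The thrust direction and the tilt rate are
\[
b=-Re_3,\qquad w=b\times\dot b=R(\omega-\omega_3e_3).
\]

\section{Controller Architecture}

Given a set point $p_d$, let $e_p=p-p_d$, $e_v=v$, and $\feq=-ge_3$. The position loop commands the force per unit mass
\begin{equation}
f=\feq-K_pe_p-K_de_v, \label{eq:f}
\end{equation}
where $K_p$ and $K_d$ are symmetric positive definite. For a formation of $N$ identical vehicles we stack the vectors in \eqref{eq:f} and allow any such gains in $\mathbb R^{3N\times3N}$. The rest of the controller runs separately on each vehicle.

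Let $\rho=|f|$ and $n=f/\rho$, with $n=b$ if $f=0$, and let $\theta$ be the angle between $b$ and $n$. Given limits $0<\rho_0<\rho_1\le\infty$, the thrust is
\begin{equation}
T=m\sigma,\quad \sigma=\min(\hat\rho,\rho_1),\quad \hat\rho=\max(\rho,\rho_0). \label{eq:T}
\end{equation}
The rotation error is any $r\in\mathcal L(b,n)$. It measures tilt only, as in reduced attitude control \cite{Sarti,Brescianini}. At idle, meaning $\rho\le\rho_0$, we allow any $r\perp b$ with $|r|\le\pi$. A rate loop follows the command $kR^\top r$ with the torque
\begin{equation}
\tau=s(\omega)\lambda J(kR^\top r-\omega), \label{eq:tau}
\end{equation}
where $k,\lambda>0$ and $s(\omega)=\min(1,4k\sqrt\kappa/|\omega|)$. In every state,
\begin{equation}
m\rho_0\le T\le m\rho_1,\qquad |\tau|\le 8\sqrt\kappa\,\|J\|\lambda k. \label{eq:bounds}
\end{equation}

A \emph{solution} is a Carath\'eodory solution: a locally absolutely continuous curve that satisfies \eqref{eq:dyn}--\eqref{eq:tau} almost everywhere, for some admissible choice of $r$.

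\begin{lemma}\label{lem:rate}
If $\lambda\ge120\kappa^{3/2}k$, then every solution on $[0,\infty)$ satisfies
\begin{equation}
\begin{gathered}
\dot w=\lambda(kr-w+\Delta),\qquad |\Delta|\le|w|/10,\\
|w|^2\le\lambda k,\qquad \lambda\ge32k
\end{gathered}\label{eq:inner}
\end{equation}
after a finite time, and from the start if $|\omega(0)|\le4k$.
\end{lemma}
\begin{proof}
With $|\omega|_J^2=\omega^\top J\omega$, we get from \eqref{eq:tau} that
\begin{equation}
\tfrac{d}{dt}|\omega|_J\le s(\omega)\lambda\big(k\|J\|^{1/2}|r|-|\omega|_J\big). \label{eq:spin}
\end{equation}
Since $|r|\le\pi$, the set $|\omega|_J\le4k\|J\|^{1/2}$ is invariant and is reached in finite time. On it $|\omega|\le4k\sqrt\kappa$, so $s=1$ and $|w|^2\le\lambda k$. Because $e_3$ is a principal axis, $|J^{-1}(\omega\times J\omega)|\le2\kappa|\omega||w|$. Differentiating the factor $R$ in $w$ contributes a term of norm $|\omega_3||w|$. Thus $\lambda|\Delta|\le3\kappa|\omega||w|\le\lambda|w|/10$.
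\end{proof}

\begin{lemma}\label{lem:exist}
Every initial state has a solution, and every solution extends to $[0,\infty)$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:spin} and the linear growth of $\dot v$ exclude finite escape, so local existence suffices. Replace the admissible set for $r$ by its convex hull. The resulting inclusion is upper semicontinuous with compact convex values. It therefore has local solutions, and uniform limits of its solutions are solutions \cite{Filippov}.

Let $z=b+n$. A convexified solution is a true one wherever $z\ne0$ or $\rho\le\rho_0$. Hence only vehicles that start with $z=\dot z=0$ and $\rho\ge\rho_0$ need attention. For these we use the convex hull of $\mathcal L(b,n)$ near the initial state, even at idle.

We have $\ddot b=\dot w\times b-|w|^2b$ and $r\times b=\pi z/|z|+O(|z|)$, and $\ddot n$ does not depend on $r$. Where $z\neq0$, this gives
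\[
\ddot z=c\,z/|z|+h,\qquad c=\pi\lambda k\,s(\omega(0)),
\]
where $h$ has a limit $h_0$ at the initial state. The corners of \eqref{eq:T} do not affect this: at a corner either $\dot\rho=0$, so that $\dot\sigma$ tends to zero, or a single branch of \eqref{eq:T} applies for small $t>0$. Differentiating $b^\top z=|z|^2/2$ twice shows that $h_0\perp b$.

Choose a unit vector $q\perp b(0)$ with $h_0=|h_0|q$, and perturb $\omega(0)$ so that $\dot z(0)=\varepsilon q$ with $\varepsilon>0$. If $h_0=0$, then $\frac{d^2}{dt^2}|z|\ge c/2$ as long as $z\ne0$. Otherwise $q^\top\ddot z\ge|h_0|/2$ as long as $q^\top z>0$. In both cases $|z(t)|\ge c't^2$ on an interval, with $c'>0$ and the interval independent of small $\varepsilon$. We do this for all such vehicles at once. A subsequential limit as $\varepsilon\to0$ is a true solution.
\end{proof}

\section{Tilt Control Using Logarithmic Error}

In this section $f$ is an arbitrary signal with locally Lipschitz derivative, and $b$ is any motion satisfying \eqref{eq:inner}. Let $w_d=n\times\dot n$ and $\Psi=\theta^2/2$. The first lemma is a form of the classical semiconcavity of the squared distance. Semiconcavity is also the basis of the discontinuous stabilizers in \cite{Rifford}.

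\begin{lemma}\label{lem:psi}
On an interval where $\rho>\rho_0$, we have $\dot\Psi=r^\top(w_d-w)$ almost everywhere, and
\begin{equation}
\ddot\Psi\le r^\top(\dot w_d-\dot w)+\pi(|w|^2+|w_d|^2) \label{eq:psi}
\end{equation}
in the sense of distributions.
\end{lemma}
\begin{proof}
Fix $t_0$ and solve $\dot Q=w_d^\wedge Q-Qw^\wedge$ with $Q(t_0)=\Exp(r(t_0))$. Then $Qb=n$ at all times. Near $t_0$ write $Q=\Exp(\phi)$ with $\phi(t_0)=r(t_0)$. The function $\bar\Psi=|\phi|^2/2$ satisfies $\bar\Psi\ge\Psi$, with equality at $t_0$. By \eqref{eq:jl} and $Q^\top\phi=\phi$,
\[
\dot\phi=J_l^{-1}(\phi)(w_d-Qw),\qquad \dot{\bar\Psi}=\phi^\top(w_d-w).
\]
These upper support functions have locally uniformly bounded second derivatives, so $\Psi$ is locally a concave function plus a quadratic. It is therefore twice differentiable almost everywhere, and the singular part of $\ddot\Psi$ is nonpositive. At almost every $t_0$ we get $\dot\Psi=\dot{\bar\Psi}$ and $\ddot\Psi\le\ddot{\bar\Psi}$. The bound $|\dot\phi(t_0)|\le\frac\pi2(|w|+|w_d|)$ now gives \eqref{eq:psi}.
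\end{proof}

Define $\xi=\theta^2+|w|^2/(\lambda k)$, and note that $\xi\le\pi^2+1$.

\begin{lemma}\label{lem:window}
Let $k=1$, let $\rho>\rho_0$ on $I=[t_0,t_0+20]$, and set $\gamma=\int_I(|w_d|^2+|\dot w_d|^2)$. Then
\begin{align}
\xi(t_0+20)&\le\xi(t_0)/32+C\gamma, \label{eq:w1}\\
\int_{t_0}^{t_1}(\theta^2+|w|^2)&\le C(\xi(t_0)+\gamma),\quad t_1\in I. \label{eq:w2}
\end{align}
The second bound needs \eqref{eq:inner} only on $[t_0,t_1]$.
\end{lemma}
\begin{proof}
Let $\epsilon=1/\lambda\le1/32$ and consider
\[
Z=\Psi+\epsilon\dot\Psi+\tfrac\epsilon2|w|^2 .
\]
Since $|\dot\Psi|\le\theta(|w|+|w_d|)$, we have
\[
\xi/4-|w_d|^2\le Z\le\xi+|w_d|^2 .
\]
Lemma~\ref{lem:psi} and $w+\epsilon\dot w=r+\Delta$ give
\begin{align*}
\dot Z&\le-\theta^2+1.1\,\theta|w|-0.8|w|^2\\
&\qquad+\theta(|w_d|+|\dot w_d|)+0.1|w_d|^2\\
&\le-\tfrac14(\theta^2+|w|^2)+3(|w_d|^2+|\dot w_d|^2).
\end{align*}
Also $\max_I|w_d|^2\le2\gamma$. Integration gives \eqref{eq:w2}. Gr\"onwall's inequality gives \eqref{eq:w1}, because $4e^{-5}<1/32$.
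\end{proof}

Lemma~\ref{lem:window} says nothing useful when $f$ passes close to zero, where $\gamma$ is unbounded. We need a measure of the motion of $f$ that stays finite there. Let $P(f)=\min(\rho,\rho_1)n$ be the projection of $f$ onto the ball of radius $\rho_1$, and define
\[
\D=\dot f^\top\tfrac{d}{dt}P(f),\qquad \Phi(x)=x\min(x,\rho_1).
\]
Almost everywhere, $\D=|\dot f|^2$ if $\rho\le\rho_1$, and $\D=\rho_1\rho|w_d|^2$ otherwise. Hence
\begin{equation}
\D\ge\Phi(\rho)|w_d|^2,\qquad \D\ge|\tfrac{d}{dt}P(f)|^2\ge\dot\sigma^2. \label{eq:D}
\end{equation}
Let $\chi$ be the indicator of $\{\rho\le60\rho_0\}$, and set
\begin{align*}
y&=\sigma\,(\hat\rho+|\dot f|/k)\,(k^2\theta^2+|w|^2),\\
\Xi&=\Phi(|\dot f|/k)+\rho_0^2\chi .
\end{align*}

\begin{theorem}\label{thm:lag}
If \eqref{eq:inner} holds on $[0,t]$, then
\begin{equation}
\begin{split}
\int_0^ty\le{}&C\int_0^t\Big(\D+\frac{|\ddot f|^2}{k^2}+k^2\rho_0^2\chi\Big)\\
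&+Ck\Big(\Phi(\hat\rho(0))\xi(0)+\Xi(0)+\Xi(t)\Big).
\end{split}\label{eq:lag}
\end{equation}
\end{theorem}
\begin{proof}
Rescale time so that $k=1$, and continue $f$ along its tangent lines outside $[0,t]$. Let $L=20$. For $0\le j\le t/L$, define $I_j=[jL,(j+1)L]$, $\tilde I_j=[(j-1)L,(j+2)L]$, and
\begin{gather*}
\mu_j=\max_{I_j}\hat\rho,\qquad \beta_j=L\int_{\tilde I_j}|\ddot f|,\\
B_j=\int_{\tilde I_j}\big(\D+|\ddot f|^2+\rho_0^2\mathbf 1_{\rho\le20\rho_0}\big).
\end{gather*}
Then $\beta_j^2\le CB_j$. The mean of $\dot f$ on $I_j$ has norm at most $2\mu_j/L$, so
\begin{equation}
L|\dot f|\le2\mu_j+\beta_j,\qquad \hat\rho\le3\mu_j+\beta_j\quad\text{on }\tilde I_j. \label{eq:grow}
\end{equation}
Since $\Phi(x)\le x^2$ and $\Phi(cx)\le c^2\Phi(x)$ for $c\ge1$,
\begin{equation}
\Phi(3\mu_j+\beta_j)\le16\Phi(\mu_j)+16\beta_j^2. \label{eq:double}
\end{equation}
Call $I_j$ \emph{regular} if $\mu_j>20\rho_0$, $\beta_j\le\mu_j/20$, and $\rho\ge\mu_j/20$ throughout $I_j$.

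First assume that $I_j$ is regular, so that Lemma~\ref{lem:window} applies. The identity $\dot w_d=f\times\ddot f/\rho^2-2\dot\rho w_d/\rho$ and \eqref{eq:grow} give $|\dot w_d|\le C(|\ddot f|/\mu_j+|w_d|)$. With \eqref{eq:D}, it follows that
\begin{equation}
\Phi(\mu_j)\gamma\le CB_j. \label{eq:reg}
\end{equation}

Now assume that $I_j$ is not regular. We claim that
\begin{equation}
\Phi(\mu_j)\le CB_j. \label{eq:irreg}
\end{equation}
This is immediate if $\mu_j\le20\rho_0$ or $\beta_j>\mu_j/20$. Otherwise, writing $\mu=\mu_j$, there is $t_*\in I_j$ with $\rho(t_*)<\mu/20$. Let $u=L\dot f(t_*)$ and $t_\pm=t_*\pm L$. For $t'\in[t_-,t_+]$,
\[
\Big|f(t')-\frac{t'-t_*}{L}u\Big|\le\frac{\mu}{10},\qquad |L\dot f(t')-u|\le\frac{\mu}{20}.
\]
Because $\rho$ attains $\mu$ on $I_j$, we have $|u|\ge0.9\mu$. At $t_\pm$ we therefore have $\rho\ge0.8\mu$ and $|L\dot f\mp f|\le0.15\mu$, so that
\[
\pm L\dot f^\top P(f)\ge0.65\cdot0.8\,\Phi(\mu).
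\]
By \eqref{eq:grow}, $L\int_{t_-}^{t_+}|\ddot f||P(f)|\le\Phi(\mu)/5$. Integrating by parts gives $L\int_{t_-}^{t_+}\D\ge0.8\,\Phi(\mu)$, which proves \eqref{eq:irreg}.

On every window $\xi\le C$. Also $\int_{I_j\cap[0,t]}(\theta^2+|w|^2)\le C$, because $\frac{d}{dt}\frac{|w|^2}{2\lambda}\le\pi|w|-0.9|w|^2$. Both $\Phi(\mu_{j+1})$ and the weight $\sigma(\hat\rho+|\dot f|)$ on $I_j$ are at most $\Phi(3\mu_j+\beta_j)$. Set $X_j=\Phi(\mu_j)\xi(jL)$. We combine \eqref{eq:double} with \eqref{eq:w1}, \eqref{eq:w2} and \eqref{eq:reg} on regular windows, and with \eqref{eq:irreg} on the others, to get
\[
X_{j+1}\le\tfrac12X_j+CB_j,\qquad \int_{I_j\cap[0,t]}y\le C(X_j+B_j),
\]
where the first inequality applies when $(j+1)L\le t$. Summing gives $\int_0^ty\le C(X_0+\sum_jB_j)$.

Finally, $\mu_0\le\hat\rho(0)+L|\dot f(0)|+\beta_0$, so $X_0\le C(\Phi(\hat\rho(0))\xi(0)+\Xi(0)+B_0)$. Each tangent-line extension is used for at most 40 time units. On it $\ddot f=0$ and $\int\D\le40\Phi(|\dot f|)$. If it meets $\{\rho\le20\rho_0\}$, then $\chi=1$ or $|\dot f|>\rho_0$ at the adjoining endpoint of $[0,t]$. The extensions thus contribute at most $C(\Xi(0)+\Xi(t))$ to $\sum_jB_j$.
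\end{proof}

The quantity $y$ controls the force error
\[
E=P(f)-\sigma b=\min(\rho,\rho_1)(n-b)-(\rho_0-\rho)_+b .
\]
Using \eqref{eq:D}, $\dot f=\dot\rho n+\rho\dot n$, $|n-b|\le\theta$, and $(n-b)^\top n\le\theta^2/2$, we obtain
\begin{subequations}\label{eq:E}
\begin{align}
k|E|&\le\sqrt y+k\rho_0\chi, \label{eq:Ea}\\
|\tfrac{d}{dt}(\sigma b)|^2&\le\D+y,\qquad |\dot E|^2\le4(\D+y), \label{eq:Eb}\\
kE^\top\dot f&\le y+(\sqrt y+k\rho_0\chi)\sqrt\D. \label{eq:Ec}
\end{align}
\end{subequations}

\section{Position Control under Rotor Limits}

Let $d$ be the smallest eigenvalue of $K_d$, and define the position bandwidth
\[
\nu=\|K_d\|+\|K_p\|/d .
\]
For scalar gains, $\nu=k_d+k_p/k_d$. The \emph{hover set} is given by $e_p=e_v=0$, $Re_3=e_3$, and $\omega=0$ for every vehicle.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_*$ with the following property. Let $N\ge1$ and $g<\rho_1\le\infty$, and let $e_3$ be a principal axis of $J$. If
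\begin{equation}
k\ge C_*\nu,\qquad \lambda\ge120\kappa^{3/2}k,\qquad 0<\rho_0\le gd/k, \label{eq:gains}
\end{equation}
then the hover set of \eqref{eq:dyn}--\eqref{eq:tau} is Lyapunov stable and attracts every solution.
\end{theorem}
\begin{proof}
Throughout, vectors are stacked over the vehicles, and scalar terms such as $\D$, $y$, and $\Xi$ are summed over them. Let $\eta=\nu/k$. We will finitely often require $\eta$ to be below an absolute constant, and this defines $C_*$. Note that $d\le\|K_d\|\le\nu$ and $\|K_p\|\le\nu d$. By Lemma~\ref{lem:rate}, we may start the clock when \eqref{eq:inner} holds.

The acceleration $a=\sigma b-\feq$ satisfies
\begin{gather*}
P(f)-\feq=a+E,\\
\dot f=-K_pe_v-K_da,\qquad \ddot f=-K_pa-K_d\dot a .
\end{gather*}
If $\eta\le1/120$, a vehicle with $\chi=1$ has $\sigma\le g/2$ and hence $|a|\ge g/2$. For each vehicle, therefore,
\begin{equation}
k\rho_0\chi\le2d|a|. \label{eq:idle}
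\end{equation}

Let $H$ be the convex function with $\nabla H=P-\feq$ and $H(\feq)=0$. We use the classical Lyapunov function of the saturated double integrator (see \cite{Sussmann}),
\[
V=\tfrac12e_v^\top K_pe_v+H(f).
\]
It is positive definite and proper in $(e_p,e_v)$ because $\rho_1>g$. Since $P$ is 1-Lipschitz, $H\ge\frac12|a+E|^2$. Differentiating gives
\begin{equation}
\dot V=-a^\top K_da+E^\top\dot f. \label{eq:Vdot}
\end{equation}
Fix $t$ and define
\begin{align*}
U_0&=V(0)+|E(0)|^2+\Phi(\hat\rho(0))\xi(0),\\
U&=V(t)+|E(t)|^2+U_0,\qquad A=\|a\|_t^2,\\
S&=\int_0^t\D+d^2A+\nu U+kU_0 .
\end{align*}
At times $0$ and $t$ we have $|a|^2\le CU$ and $|\dot f|^2\le C\nu^2U$. With \eqref{eq:idle}, this gives $k\Xi\le C\nu U$ at both times.

We first bound the attitude error. By \eqref{eq:Eb},
\[
|\ddot f|^2/k^2\le2\eta^2(d^2|a|^2+\D+y).
\]
Theorem~\ref{thm:lag} and \eqref{eq:idle} then give $\int_0^ty\le CS+C\eta^2\int_0^ty$, so $\int_0^ty\le CS$ for small $\eta$. By \eqref{eq:E},
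\begin{equation}
\begin{gathered}
k^2\|E\|_t^2+\|\dot a\|_t^2+\|\dot E\|_t^2\le CS,\\
k\int_0^tE^\top\dot f\le CS .
\end{gathered}\label{eq:S1}
\end{equation}

Next we bound the motion of the command. Integrating $\D=\dot f^\top\frac{d}{dt}(a+E)$ by parts and using \eqref{eq:S1}, we get
\begin{align*}
\int_0^t\D&=\Big[\dot f^\top(a+E)+\tfrac12a^\top K_da\Big]_0^t\\
&\qquad+\int_0^t\big(a^\top K_p(a+E)+\dot a^\top K_dE\big)\\
&\le C\nu U+\nu dA+\nu\big(d\sqrt A+\|\dot a\|_t\big)\|E\|_t\\
&\le C\nu U+\nu dA+C\eta S .
\end{align*}
For small $\eta$, it follows that
\begin{equation}
S/k\le C\eta(U+dA)+CU_0. \label{eq:S2}
\end{equation}

Finally, we integrate \eqref{eq:Vdot} and use $|E(t)|^2\le|E(0)|^2+2\|E\|_t\|\dot E\|_t$. By \eqref{eq:S1}, this gives $U+dA\le2U_0+CS/k$. Substituting \eqref{eq:S2} and taking $\eta$ small, we conclude that
\begin{equation}
V(t)+|E(t)|^2+d\|a\|_t^2\le CU_0\quad\text{for all }t\ge0. \label{eq:final}
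\end{equation}

Near the hover set, \eqref{eq:inner} holds from the start and $U_0$ is small. Then \eqref{eq:final} keeps $e_p$, $e_v$, and $\theta$ small, and \eqref{eq:spin} keeps $\omega$ small. This proves stability.

For any solution, \eqref{eq:S1}--\eqref{eq:final} show that $a$, $E$, and their derivatives are square integrable, so $a\to0$ and $E\to0$. Hence $f\to\feq$, $Re_3\to e_3$, and $r\to0$, and \eqref{eq:spin} gives $\omega\to0$. Since $K_d\dot e_p+K_pe_p\to0$ and $-K_d^{-1}K_p$ is Hurwitz, $e_p$ and $e_v$ tend to zero.
\end{proof}

\begin{corollary}
Suppose that $g<\rho_1<\infty$ and that $M^{-1}(T,0)\in(0,1)^4$ for $0<T\le m\rho_1$. Then there are parameters satisfying \eqref{eq:gains} for which all throttles lie in $[0,1]$ in every state.
\end{corollary}
\begin{proof}
Take any parameters satisfying \eqref{eq:gains}, and replace $(K_p,K_d,k,\lambda)$ by $(c^2K_p,cK_d,ck,c\lambda)$. This preserves \eqref{eq:gains} with the same $\rho_0$ and multiplies the torque bound in \eqref{eq:bounds} by $c^2$. By compactness of $[\rho_0,\rho_1]$, a small $c>0$ suffices.
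\end{proof}

The discontinuity is essential. With scalar gains and the smooth error $b\times n$ in place of $r$, a vehicle released at rest and upside down at the set point accelerates downward forever. That motion is also a Filippov solution of our closed loop, so the theorem does not extend to Filippov solutions. This agrees with the obstructions in \cite{Bhat,Mayhew}.

\section{Coning Orbits}

We now show that neither term of $\nu$ can be dropped.

\begin{theorem}\label{thm:cone}
Let $N=1$, $J=\text{\rm diag}(J_1,J_1,J_3)$, $K_p=k_pI$, $K_d=k_dI$, $\rho_0<g<\rho_1<\infty$, and $\lambda>0$. If the hover set is stable and attracts every solution, then
\begin{equation}
k>\frac{k_p}{k_d}\quad\text{and}\quad k>\frac2\pi\Big(1-\frac{g^2}{\rho_1^2}\Big)k_d. \label{eq:nec}
\end{equation}
In particular, $k>\nu/4$ if $\rho_1\ge2g$.
\end{theorem}
\begin{proof}
The set $\omega_3=0$ is invariant, and on it $\dot w=\lambda(kr-w)$ while $|w|\le4k$. The lateral linearization at hover has characteristic polynomial $\zeta^4+\lambda\zeta^3+\lambda k(\zeta^2+k_d\zeta+k_p)$. By the Routh--Hurwitz test, stability requires
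\begin{equation}
\frac{k_p}{kk_d}+\frac{k_d}{\lambda}\le1, \label{eq:rh}
\end{equation}
which gives the first inequality.

Suppose that the second inequality fails. We construct a circular flight at full thrust. Let $\cos\alpha=g/\rho_1$, identify the horizontal plane with $\mathbb C$, and let $b$ have upward component $\cos\alpha$ and horizontal component $b_h=e^{i\Omega t}\sin\alpha$. With $\sigma=\rho_1$, the vehicle can fly at constant altitude with horizontal error $-\rho_1b_h/\Omega^2$. This motion requires $kr=w+\dot w/\lambda$. The formula $n=\cos(\theta)b+\sinc(\theta)\,r\times b$ then gives
\begin{align*}
\theta^2&=\frac{\Omega^2\sin^2\alpha}{k^2}\Big(1+\frac{\Omega^2\cos^2\alpha}{\lambda^2}\Big),\\
\frac{n_h}{b_h}&=\cos\theta+\frac{\sinc(\theta)}{k}\Big(i\Omega-\frac{\Omega^2\cos^2\alpha}{\lambda}\Big).
\end{align*}
It remains to satisfy $f=\rho n$ with $\rho=\rho_1k_d/x$ for some $x\in(0,k_d]$. The vertical component is matched by the choice of altitude. The horizontal component reads
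\[
\frac{n_h}{b_h}=\frac{x(k_p+i\Omega k_d)}{k_d\Omega^2}.
\]
Its imaginary part gives $\Omega^2=kx/\sinc(\theta)$, and the remaining conditions become
\begin{gather}
\theta\cot\theta-\frac{x\cos^2\alpha}{\lambda\,\sinc(\theta)}=\frac{k_p}{kk_d}, \label{eq:c1}\\
\theta\sin\theta=\frac{x\sin^2\alpha}{k}\Big(1+\frac{kx\cos^2\alpha}{\lambda^2\sinc(\theta)}\Big). \label{eq:c2}
\end{gather}
The left side of \eqref{eq:c1} is strictly decreasing in $\theta$. By \eqref{eq:rh}, it has a unique root $\theta(x)\in(0,\pi/2)$ for each $x\in[0,k_d]$, and the root is continuous in $x$. In \eqref{eq:c2} the left side lies in $(0,\pi/2)$, while the right side is $0$ at $x=0$ and at least $\pi/2$ at $x=k_d$. Some $x\in(0,k_d)$ therefore solves both equations. Since $|w|\le k\theta<4k$, this is a solution that never approaches hover, which is a contradiction.

If $\rho_1\ge2g$, then \eqref{eq:nec} gives $\nu<(1+2\pi/3)k<4k$.
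\end{proof}

Strict inequality in \eqref{eq:rh} makes the linearization stable. The second condition in \eqref{eq:nec} is thus a requirement that tuning near hover does not reveal.

\section{Aggressive Trajectory Tracking}

We return to the position loop of \cite{Johnson} for one vehicle. Let $p_d$ be of class $C^4$ and set $\feq(t)=\ddot p_d-ge_3$. Assume that $\feq$, $\dot f_{\rm eq}$, and $\ddot f_{\rm eq}$ are bounded and that $\inf|\feq|>0$. This allows fast circles and flipping loops.

Let $e_a$ collect $e_p$, $e_v=v-\dot p_d$, and the integral of $e_p$, so that $\dot e_a=A_ae_a+B_a(Tb/m-\feq)$ with constant $A_a$ and $B_a$. Take any $K$ for which $A_c=A_a-B_aK$ is Hurwitz, such as an LQR gain. The command is $f=\feq-Ke_a$, and the thrust is \eqref{eq:T} with $\rho_1=\infty$ and $\rho_0=\varrho|\feq|$. Define
\[
\Omega_r=\feq\times\dot f_{\rm eq}/|\feq|^2,\qquad \tilde\omega=\omega-R^\top\Omega_r,
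\]
and apply the torque
\begin{equation}
\tau=\omega\times J\omega+J\tfrac{d}{dt}(R^\top\Omega_r)+\lambda J(kR^\top r-\tilde\omega). \label{eq:tau2}
\end{equation}
Only the reference is differentiated, so no term becomes unbounded at $f=0$. The proof of Lemma~\ref{lem:exist} applies to this closed loop with $s=1$ and with $\tilde\omega$ in place of $\omega$.

\begin{theorem}\label{thm:track}
There are $k_*,\varrho_*>0$, depending only on $K$ and the reference, such that the following holds when $k\ge k_*$, $\lambda\ge40k$, and $0<\varrho\le\varrho_*$. Every solution enters the invariant set $|\tilde\omega|\le4k$ in finite time. On that set, $x=|e_a|+\theta+|\tilde\omega|$ satisfies
\[
x(t)\le c_1e^{-c_2(t-t_0)}x(t_0),\qquad t\ge t_0,
\]
where $c_1,c_2>0$ do not depend on $t_0$ or on the solution.
\end{theorem}
\begin{proof}
Solve $\dot R_r=\Omega_r^\wedge R_r$ with $R_r(0)=I$, so that $n_0=R_r^\top\feq/|\feq|$ is constant. The rotation $R_r^\top R$ has body rate $\tilde\omega$, and
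\begin{equation}
\dot{\tilde\omega}=\lambda(kR^\top r-\tilde\omega). \label{eq:filter}
\end{equation}
This proves the first claim. As in Lemma~\ref{lem:rate}, the direction $R_r^\top b$ then satisfies \eqref{eq:inner} for the command $R_r^\top f/|\feq|$, with constant idle level $\varrho$. From now on $f$, $E$, $y$, and $\chi$ refer to these transformed signals, and we shift time so that $t_0=0$. We have
\[
f=n_0+F(t)e_a,\qquad \dot e_a=A_ce_a-G(t)E,
\]
where $F$, $G$, and their first two derivatives are bounded.

Let $c$ denote constants that depend only on $K$ and the reference. Take $k\ge1$ and $\varrho\le1/120$, so that $\chi\le c|e_a|^2$. Set
\[
\eta=1/k+\varrho,\quad Y=\int_0^ty,\quad U=|e_a(t)|^2+\|e_a\|_t^2 .
\]
We have $|\dot f|\le c(|e_a|+|E|)$, $|\ddot f|\le c(|e_a|+|E|+|\dot E|)$, and $|E(0)|\le c\,x(0)$. From \eqref{eq:Ea} and \eqref{eq:Eb},
\begin{align*}
\|E\|_t^2&\le c(Y/k^2+\eta^2U),\\
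|E(t)|^2&\le|E(0)|^2+k\|E\|_t^2+\|\dot E\|_t^2/k\\
&\le c(x(0)^2+Y/k+k\eta^2U).
\end{align*}
Theorem~\ref{thm:lag} now gives
\[
Y\le c\big(k^2\eta^2U+Y/k^2+k\,x(0)^2\big).
\]
For large $k$ this yields $\|E\|_t^2\le c(\eta^2U+x(0)^2)$. Since $A_c$ is Hurwitz, $U\le c(x(0)^2+\|E\|_t^2)$. For small $\eta$ we conclude that $U$, $\|E\|_t^2$, and $|E(t)|^2/k$ are at most $c\,x(0)^2$.

Both $\theta$ and $|r|$ are at most $c(|e_a|+|E|)$. Indeed, $|E|\ge\theta/\pi$ if $|f|\ge1/2$, and $|e_a|\ge1/c$ otherwise. With \eqref{eq:filter}, we obtain
\[
x(t)^2+\int_{t_0}^tx^2\le c'x(t_0)^2
\]
for every starting time $t_0$, where $c'$ may also depend on $k$ and $\lambda$. Hence $(t-t_0)x(t)^2\le c'\int_{t_0}^tx^2\le c'^2x(t_0)^2$. Thus $x$ halves within a fixed time, which gives the exponential bound.
\end{proof}

\section{Conclusion}

We have shown that a linear PD position loop and a logarithmic tilt loop stabilize hover from every initial state, with bounded thrust and torque, under the conditions of Theorem~\ref{thm:main}. The required bandwidth ratio does not depend on the thrust margin or the number of vehicles, and coning orbits show that its scaling is correct. The same estimate gives exponential tracking of aggressive trajectories that avoid free fall when thrust has no upper limit. We have not optimized the constants, and the proof gives values far above those used in practice. The best value of $C_*$ remains to be determined.

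\end{document}
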